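# Limits of Weighted Objectives for Ranked Prioritization in Combinatorial Bandit Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranger patrols should do the most for the species at greatest risk. Xu, Biswas, Fang and Tambe (2022) start from the Kendall tau correlation between the priority order of $G$ species and the benefits they receive. They replace it by a weighted linear sum that a bandit algorithm can optimize over $N$ locations. We determine what this replacement costs, for a fixed number $J$ of effort levels, $G\to\infty$ and $G\ll N\le G^4$.

(1) In every park with $N\le cG^2$, for almost every priority order, every convex function of reward and benefits has a maximizer that misorders an $\Omega(G/N)$ fraction of the pairs of species.

(2) In a park with Gaussian densities and identical linear rewards, tuned weights attain this bound. A perfect order there needs $N\sim\frac{\pi}{6}G^3\ln G$ locations with the original weights, $\Theta(G^2)$ with the best convex objective, and only $N\sim G\log_J G$ with the best action.

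(3) In the same park, if $N\le G^{3/2-\varepsilon}$, no polynomial-time algorithm finds a perfectly ordered full-budget action, unless worst-case lattice problems can be efficiently approximated within polynomial factors.

## 1 Introduction

A patrol protects every species that lives where the rangers walk. Since species share habitat, a planner cannot choose their benefits separately. Xu et al. [2022] ask the planner to make these benefits follow a given order of vulnerability, a goal they call *ranked prioritization*.

The natural score for this goal is Kendall tau, which is discontinuous. Xu et al. therefore use a linear surrogate, and their algorithm RankedCUCB learns to maximize it. A regret bound for the surrogate does not say how well the species end up ordered. We ask how much of the order is lost, and how much a better surrogate could recover.

Table 1 gives the answer in a park with random densities. The error is the fraction of misordered pairs.

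| Action chosen by | Error | Range of this error rate | Threshold for a perfect order |
|---|---|---|---|
| Objective of Xu et al. | $\Theta(\sqrt{G/N})$ | $N\le cG^3$ | $N\sim\frac{\pi}{6}G^3\ln G$ |
| Best convex objective | $\Theta(G/N)$ | $N\le cG^2$ | $N=\Theta(G^2)$ |
| Exact Kendall tau | $J^{-(1+o(1))N/G}$ | $N\le(1-\varepsilon)G\log_JG$ | $N\sim G\log_JG$ |

*Table 1: The Gaussian park of Section 2.3, with $J$ fixed and $G\ll N\le G^4$. All entries hold with high probability.*

Our contributions are the following.

1. We prove the lower bounds in the last two rows for **every** park and almost every priority order. The convex objective may be chosen with full knowledge of the park and the order.
2. We prove matching upper bounds in the Gaussian park. No weights chosen without the densities improve the error rate of the first row. Weights computed from the densities reach the second row in polynomial time.
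3. We show that the threshold in the last row cannot be reached efficiently by full-budget actions, assuming worst-case hardness of lattice problems.

## 2 Problem formulation

We use the model of Xu et al. A *park* has $N$ locations and $G$ groups. A fraction $d_{gi}$ of group $g$ lives at location $i$. An action is an effort vector $\beta\in\Psi^N$ with $\sum_i\beta_i\le B$, where $\Psi=\{\psi_1,\dots,\psi_J\}$ and $J\ge2$. Location $i$ has expected reward $\mu_i(\beta_i)$. The total reward and the benefit to group $g$ are
$$r(\beta)=\sum_i\mu_i(\beta_i),\qquad b_g(\beta)=\sum_i d_{gi}\,\mu_i(\beta_i).$$
We call $(r,b_1,\dots,b_G)$ the *outcome* of $\beta$.

### 2.1 Measuring ranked prioritization

Number the groups from most to least vulnerable. For $Y\in\mathbb R^G$, a pair $g<h$ is *misordered* if $Y_g\le Y_h$. Let $\mathrm{err}(Y)$ be the fraction of the $\binom G2$ pairs that are misordered. The error of an action is $\mathrm{err}(b(\beta))$. Its Kendall tau $\tau$ satisfies
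$$\mathrm{err}\le1-\tau\le2\,\mathrm{err}.$$

An action is *perfect* if its error is zero, that is, if $\tau=1$. We count ties as errors, since otherwise an action that benefits nobody would be perfect.

### 2.2 Objectives

A *weighted objective* has the form
$$w_0r(\beta)+\sum_gw_gb_g(\beta)=\sum_i\Gamma_i\,\mu_i(\beta_i),\qquad \Gamma_i=w_0+\sum_gw_gd_{gi}.$$
The *original objective*, that of Xu et al., takes
$$w_0=\lambda,\qquad w_g=(1-\lambda)(G+1-2g)\Big/\tbinom G2.$$
We fix $\lambda\in(0,1)$ throughout.

A *convex objective* is any convex function of the outcome. The *exact objective* is $\lambda r+(1-\lambda)\tau$. The error of an objective is the largest error among its maximizers. The objectives in our upper bounds have unique maximizers.

### 2.3 The Gaussian park

Let $N$ be even, $\Psi=\{0,\frac1{J-1},\dots,1\}$, $B=N/2$ and $\mu_i(\beta_i)=\beta_i$. Every full-budget action then has the same reward, so prioritization need not cost any reward.

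Let $Z$ be a $G\times N$ matrix of independent standard Gaussians, with columns $Z_i$ and row means $\bar Z_g$. Put
$$d_{gi}=\frac{1+\sigma(Z_{gi}-\bar Z_g)}{N},\qquad \sigma=\frac1{8\sqrt{\ln N}}.$$

Throughout, $J$ is fixed, $G\to\infty$, $N/G\to\infty$ and $N\le G^4$. "With high probability" (w.h.p.) means with probability $1-o(1)$. We fix $\varepsilon\in(0,\frac12)$. The positive constants $c,C$ may depend on $J$ and $\varepsilon$, and may change from line to line.

Each row of $d$ sums to one. W.h.p. $\max|Z_{gi}|\le4\sqrt{\ln N}$, and then $0\le d_{gi}\le2/N$. If $\nu=(\mu_i(\beta_i))_i$ has mean $\bar\nu$, then
$$b(\beta)=\bar\nu\mathbf 1+\tfrac{\sigma}{N}Z(\nu-\bar\nu\mathbf 1).\tag{1}$$
We encode a full-budget action by $x=2\beta-\mathbf 1$. This vector lies in
$$H=\Big\{x\in[-1,1]^N:\sum_ix_i=0\Big\},$$
and the action has error $\mathrm{err}(Zx)$.

## 3 Approach

A convex objective always has a maximizer whose outcome is a vertex of the convex hull of all outcomes. There are far fewer vertices than actions, and each vertex suits few priority orders. This gives the lower bound.

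For the upper bound we look for a good vertex. Let $v$ be the unit vector with $v_g\propto G+1-2g$. Its consecutive coordinates differ by
$$\Delta=\sqrt{12/(G^3-G)}.$$
The original objective finds the point of the polytope $ZH$ whose *outer normal* is $v$. Algorithm 1 instead finds the boundary point that *lies in direction* $v$, and moves to a nearby vertex.

**Algorithm 1: TunedWeights**

1. Maximize $t$ subject to $x\in H$ and $Zx=tv$. Let $x^0$ be a solution, and let $y\ne0$ be an outer normal of $ZH$ at $tv$, obtained from the dual program.
2. Find $\theta$ such that $x^0_i=\operatorname{sign}(\langle y,Z_i\rangle-\theta)$ outside the tie set $S=\{i:\langle y,Z_i\rangle=\theta\}$.
3. Round the coordinates in $S$ by Lemma 4, obtaining $x\in H\cap\{\pm1\}^N$.
4. Find $w\in\mathbb R^G$ and $\theta'$ with $\operatorname{sign}(\langle w,Z_i\rangle-\theta')=x_i$ for all $i$.
5. Return $w$, with $w_0$ large enough that every $\Gamma_i>0$.

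The densities determine $Z$ only up to its row means. These are independent of the park, so the algorithm may sample them afresh.

## 4 Error analysis

Complete proofs are in Appendix A.

### 4.1 Lower bounds for every park

Write $M=N\binom J2$.

**Lemma 1.** *In any park, the convex hull of the outcomes has at most $\sum_{k=0}^{G+J}\binom Mk$ vertices.*

**Theorem 1.** *Take any parks, with arbitrary densities, effort levels, budgets and rewards. Draw the priority order uniformly at random. W.h.p.:*

*(a) Every action has error at least $\frac14J^{-N/G}-\frac2G$.*

*(b) Every convex objective, even one that depends on the park and the order, has error at least $\frac{2G}{21M}-\frac2G$. If $M\le(1-\varepsilon)G^2/e^2$, every convex objective has positive error.*

*Proof sketch.* A vertex is determined by a cell of an arrangement of $M$ hyperplanes in dimension $G+J$. An outcome has at most $m$ misordered pairs under at most $\binom{m+G}G$ of the $G!$ orders. A union bound finishes the proof. ∎

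The bound in (b) is at least $G/(21M)$ when $M\le G^2/42$. The rows of $Z$ are exchangeable, so Theorem 1 also holds in the Gaussian park with its fixed order.

### 4.2 Fixed and tuned weights

**Theorem 2.** *Consider the Gaussian park.*

*(a) Fix any weights that do not depend on $Z$. W.h.p. their error is at least $c\sqrt{G/N}$ if $N\le cG^3$, and it is positive if $N\le(1-\varepsilon)\frac13G^3\ln G$.*

*(b) W.h.p. the original objective has a unique maximizer, with error at most $C\sqrt{G/N}$. This error is positive if $N\le(1-\varepsilon)\frac\pi6G^3\ln G$, and zero if $N\ge(1+\varepsilon)\frac\pi6G^3\ln G$.*

*Proof sketch.* Fixed weights see one linear combination of the rows of $Z$. The benefits therefore consist of a signal of length $O(\sqrt N)$ and unit Gaussian noise in every other direction. ∎

So the original weights are within a factor $\pi/2$ of the best threshold available to fixed weights.

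**Theorem 3.** *In the Gaussian park, w.h.p., the following holds for all priority orders at once. Algorithm 1 runs in randomized polynomial time and returns a weighted objective with a unique maximizer. This maximizer spends the full budget and has error at most $CG/N$. It is perfect if $N\ge CG^2$.*

*Proof sketch.* Step 1 separates consecutive groups by $\Omega(NG^{-3/2})$. Rounding changes each coordinate by $O(\sqrt G)$ and stays on the same face. ∎

### 4.3 The best action

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^G$. A *cone* is a Borel set closed under multiplication by positive numbers.

**Lemma 2.** *Let $K$ be a fixed cone with $\gamma(K)\ge J^{-(1-\varepsilon)N}$. With probability at least $1-C(G/N)^{1/3}$, some full-budget action $x$ has $Zx\in K$.*

**Theorem 4.** *In the Gaussian park, w.h.p. some full-budget action has error at most $2J^{-(1-\varepsilon)N/G}$. If $N\ge(1+\varepsilon)G\log_JG$, w.h.p. some full-budget action is perfect.*

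*Proof sketch.* A second moment argument gives success probability only $e^{-O(G)}$. We reserve a small fraction of the locations, and use Gaussian isoperimetry to show that they raise this probability to $1-o(1)$. ∎

### 4.4 Hardness of the exact objective

Above the threshold of Theorem 4, the maximizers of the exact objective are the perfect full-budget actions. We relate finding one to the shortest independent vectors problem (SIVP) on lattices. Approximating SIVP within any polynomial factor is widely assumed to be hard.

**Theorem 5.** *Let $N=N(G)\le G^{3/2-\varepsilon}$ be computable in polynomial time. Suppose a randomized polynomial-time algorithm, given polynomially many bits of the densities, finds a perfect full-budget action in the Gaussian park with probability bounded away from zero. Then SIVP can be approximated within a factor $n^{O(1/\varepsilon)}$ on every $n$-dimensional lattice in randomized polynomial time.*

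*Proof sketch.* If $Zx$ is sorted, most of its consecutive gaps are polynomially small. We hide a lattice instance in the differences of a few randomly chosen adjacent rows. ∎

## 5 Consequences for learning

These losses persist however quickly the rewards are learned.

**Corollary 1.** *W.h.p. the Gaussian park has the following properties as $T\to\infty$.*

*(a) If $N\le cG^3$, every learner with expected cumulative regret $o(T)$ for the original objective has regret at least $(c(1-\lambda)\sqrt{G/N}-o(1))T$ for the exact objective.*

*(b) If $N\le cG^2$, the same holds for every convex objective with a unique maximizer, with $G/N$ in place of $\sqrt{G/N}$.*

*Proof.* There are finitely many actions, so the learner plays the unique maximizer in all but $o(T)$ rounds in expectation. Its reward is at most $N/2$, and Theorems 2 and 1 bound its error from below. By Theorem 4, some action has reward $N/2$ and $1-\tau\le4J^{-N/(2G)}$. This is negligible compared with $G/N$ as $N/G\to\infty$. ∎

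## 6 Generalizability to other settings

**Weighted rank.** Xu et al. also allow importance factors $\alpha_g$, which multiply $w_g$ by $\alpha_g$. Theorem 2(a) covers factors chosen without the densities. Theorem 1 covers all factors.

**Other rewards.** Theorem 1 needs neither monotone nor Lipschitz rewards. The proof of Theorem 2(a) allows any reward curves, levels and budget that do not depend on $Z$.

**What is not covered.** Our upper bounds are for the Gaussian park with known rewards. All results are asymptotic in $G$, so they make no numerical claim about the four species in the Srepok experiments of Xu et al. Theorem 1(b) does not apply to concave surrogates, such as the smallest consecutive gap. Theorem 5 does apply to any efficient method of maximizing them.

## 7 Related work

**Ranked prioritization.** Xu et al. [2022] build on the patrol bandit of Xu et al. [2021], and analyze regret for their surrogate. We know of no earlier bound on the Kendall tau that such a surrogate achieves. Duchi et al. [2010] and Calauzènes et al. [2012] prove inconsistency of convex ranking losses. They minimize over free scores, whereas we maximize over a discrete set of allocations.

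**Counting.** Cover [1967] counted the orders that linear functions induce on a point set. Hwang et al. [1999] and Onn and Rothblum [2004] count vertices of projected polytopes for convex maximization. Lemma 1 follows their approach. Theorem 1 turns the count into a limit on ranking error, and Theorem 3 shows that this limit is tight.

**Random discrepancy.** Second moment arguments give thresholds for hitting a box with signed sums of Gaussian vectors [Aubin et al., 2019; Turner et al., 2020]. Becchetti et al. [2022] treat subset sums. Our target is an ordering cone, for which our second moment bound loses a factor $e^{O(G)}$. Amplifying a small success probability is a familiar theme for perceptrons [Nakajima and Sun, 2023]. We prove the version that we need in Lemma 5.

**Lattice hardness.** Vafa and Vaikuntanathan [2025] reduce lattice problems to the symmetric binary perceptron. They also outline the route through short integer solutions, added uniform noise and Gaussian lifting that we use. The new step in Theorem 5 obtains small discrepancy from ordering constraints alone.

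## 8 Conclusion

In the Gaussian park, tuning the weights improves the error of ranked prioritization from $\sqrt{G/N}$ to $G/N$. For $N\le cG^2$, no convex objective does better in any park, for almost every order. The best action is exponentially better in $N/G$. Whether a perfect full-budget action can be found efficiently for $N$ between $G^{3/2}$ and $G^2$ remains open.

## Appendix A: Full proofs

### A.1 Notation and two facts

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Unmarked norms are Euclidean.

**(F1)** If $n$ numbers $a_i$ are pairwise at least $\kappa$ apart, then
$$\sum_i a_i^2\ge\frac1n\sum_{i<j}(a_i-a_j)^2\ge\frac{\kappa^2(n^3-n)}{12}.$$

**(F2)** For $s>0$, the vector $sv+\zeta$ has at most $4\|\zeta\|_1/(s\Delta)$ misordered pairs. Indeed, a misordered pair has $|g-h|s\Delta\le2\max(|\zeta_g|,|\zeta_h|)$. Charge it to the index attaining the maximum. Index $g$ is charged at most $4|\zeta_g|/(s\Delta)$ times.

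### A.2 Lower bounds for every park

**Proof of Lemma 1.** Describe an action by its level indices $(j_i)_i$. Put $c_{ij}=jJ^i$, so that distinct actions have distinct sums $\sum_ic_{ij_i}$. For $w\in\mathbb R^{G+1}$, let
$$a_{ij}(w)=\Big(w_0+\sum_gw_gd_{gi}\Big)\mu_i(\psi_j)+c_{ij}.$$
Fix a vertex. Choose $w$ exposing it, and multiply $w$ by a large number. Then $\sum_ia_{ij_i}(w)$ has a unique maximizing action $\beta$, whose outcome is that vertex.

Let $n_j$ be the number of locations at level $j$ in $\beta$. Every assignment with these counts is feasible. The transportation polytope
$$\Big\{z\ge0:\ \sum_jz_{ij}=1,\ \sum_iz_{ij}=n_j\Big\}$$
is integral, so $\beta$ is the unique maximizer of $\sum a_{ij}z_{ij}$ over it. Strict complementary slackness gives prices $u_j$ with
$$a_{ij_i}(w)-u_{j_i}>a_{ij}(w)-u_j\qquad\text{for all } i\text{ and all }j\ne j_i.$$
We may take $u_J=0$.

The equations $a_{ij}(w)-u_j=a_{ik}(w)-u_k$, for $j<k$, define $M$ affine hyperplanes in the space $\mathbb R^{G+J}$ of pairs $(w,u)$. A small perturbation preserves the strict inequalities and puts $(w,u)$ in an open cell of this arrangement. The cell determines $\beta$. There are at most $\sum_{k\le G+J}\binom Mk$ cells. ∎

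**Proof of Theorem 1.** Fix an outcome, and break its ties to get a strict order of the groups. A priority order with at most $m$ misordered pairs is within $m$ inversions of this order. Counting inversion tables, the fraction of such priority orders is at most
$$\binom{\lfloor m\rfloor+G}{G}\Big/G!\le\Big(\frac{e^2(m+G)}{G^2}\Big)^G.\tag{2}$$
More than $m$ misordered pairs means error at least $2m/G^2$. When a value of $m$ below is negative, there is nothing to prove.

For (a), take $m=G^2J^{-N/G}/8-G$. A union bound over at most $J^N$ actions gives failure probability at most $(e^2/8)^G\to0$.

For (b), a convex function attains its maximum over the outcomes at a vertex. It therefore suffices to take a union bound over vertices. By Lemma 1, their number is at most
$$(eM/G)^{G+J}=\big((1+o(1))\,eM/G\big)^G.$$
With $m=G^3/(21M)-G$, the failure probability is at most $((1+o(1))e^3/21)^G\to0$. With $m=0$, it is at most $((1+o(1))e^2M/G^2)^G$, which gives the last claim. ∎

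### A.3 Fixed weights

**Lemma 3.** *Let $\hat w$ be a unit vector, $s\in\mathbb R$, $\xi\sim\gamma$, and $Y=s\hat w+\xi-\langle\hat w,\xi\rangle\hat w$. The following hold w.h.p., uniformly in $\hat w$ and $s$.*

*(i) If $s^2\le4N$ and $N\le G^3/4096$, then $\mathrm{err}(Y)\ge c\sqrt{G/N}$.*

*(ii) If $s^2\le(1-\varepsilon)\frac13G^3\ln G$, then $\mathrm{err}(Y)>0$.*

*Proof.* Put $a=s\hat w$. Call a pair $g<h$ *marked* if $a_h+\xi_h\ge a_g+\xi_g+1$. Call a coordinate *spoiled* if $|\langle\hat w,\xi\rangle\hat w_g|\ge1/2$. There are at most $4\langle\hat w,\xi\rangle^2$ spoiled coordinates, and w.h.p. this is at most $\ln G$. A marked pair with no spoiled coordinate is misordered in $Y$.

(i) At least $G/2$ coordinates have $|a_g|\le\sqrt{8N/G}$. Their values lie in at most $7\sqrt{N/G}$ disjoint unit intervals. Put
$$q=\big\lfloor G^{3/2}/(32\sqrt N)\big\rfloor\ge2.$$
Split the coordinates in each interval into blocks of size $q$, discarding remainders. At least $G/4$ coordinates remain. The number of pairs inside blocks is thus between $Gq/16$ and $Gq/2$.

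Each such pair is marked with probability at least $\bar\Phi(\sqrt2)$, and disjoint pairs are independent. The number of marked pairs inside blocks has mean at least $cGq$ and variance at most $Gq^2$. By Chebyshev's inequality it is at least $cGq$ w.h.p. At most $q\ln G$ of these pairs contain a spoiled coordinate. Hence $\mathrm{err}(Y)\ge cq/G\ge c\sqrt{G/N}$.

(ii) Let $\kappa^2=4(1-\varepsilon/2)\ln G$. Take a maximal family of disjoint pairs with $|a_g-a_h|\le\kappa$. If $n$ coordinates are left over, (F1) gives
$$n^3-n\le\frac{1-\varepsilon}{1-\varepsilon/2}\,G^3.$$
So the family has at least $cG$ pairs. They are marked independently, each with probability at least
$$\bar\Phi\big((\kappa+1)/\sqrt2\big)=G^{-1+\varepsilon/2+o(1)}.$$
W.h.p. more than $\ln G$ of them are marked, and one of these has no spoiled coordinate. ∎

**Proof of Theorem 2.** (a) Let $\hat w$ be the unit vector in the direction of $(w_1,\dots,w_G)$, or any fixed unit vector if these weights vanish. Put $y=Z^\top\hat w$. All the $\Gamma_i$ are functions of $y$, so we can select a maximizer as a function of $y$.

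If its reward vector $\nu$ is constant, its error is 1. Otherwise let $u$ be the unit vector in the direction of $\nu-\bar\nu\mathbf 1$. By (1), the error is $\mathrm{err}(Zu)$.

The matrix $(I-\hat w\hat w^\top)Z$ is independent of $y$. Given $y$, the vector $Zu$ therefore has the law of $Y$ in Lemma 3, with $s=\langle y,u\rangle$. W.h.p. $s^2\le\|y\|^2=(1+o(1))N$. Lemma 3 gives both claims.

(b) Now $\hat w=v$. W.h.p. every $\Gamma_i\ge\lambda-2/N>0$, and the $\Gamma_i$ are distinct and ordered like the $y_i$. The unique maximizer gives effort 1 to the top half of the locations and 0 to the rest.

Let $\theta$ be the sample median of the $y_i$, so $\theta\to0$ in probability. Then
$$s=N^{-1/2}\sum_i|y_i-\theta|=(1+o(1))\sqrt{2N/\pi}$$
w.h.p. Lemma 3(ii) gives positive error below the stated threshold.

Write $Y=sv+\zeta$. W.h.p. $\|\zeta\|_1\le\sqrt G\|\xi\|\le2G$, so (F2) gives error at most $C\sqrt{G/N}$.

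Finally, given $y$, each difference $Y_g-Y_{g+1}$ is Gaussian with mean $s\Delta$ and variance at most 2. Some difference is nonpositive with probability at most
$$Ge^{-s^2\Delta^2/4}\le Ge^{-3s^2/G^3}.$$
This tends to zero above the stated threshold. ∎

### A.4 Tuned weights

We use Theorem 4 of Lovett and Meka [2012]:

> Let $x^0\in[-1,1]^k$, let $v_j\in\mathbb R^k$ be vectors, and let $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le k/16$. For small $\delta>0$, a randomized algorithm finds with probability at least $0.1$ a point $x\in[-1,1]^k$ such that $|\langle x-x^0,v_j\rangle|\le c_j\|v_j\|$ for all $j$, and $|x_i|\ge1-\delta$ for at least $k/2$ indices. Its running time is polynomial in the input size and $1/\delta$.

Success can be checked, so we repeat the algorithm until it succeeds.

**Lemma 4.** *W.h.p. the following holds for every $x^0\in H$ whose coordinates are $\pm1$ outside a set $S$ with $|S|\le G$. One can efficiently find $x\in H\cap\{\pm1\}^N$ that agrees with $x^0$ outside $S$ and has $\|Z(x-x^0)\|_\infty\le C\sqrt G$.*

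*Proof.* Since $\mathbb Ee^{\chi^2_n/4}=2^{n/2}$, a fixed $k\times k$ submatrix of $Z$ has squared Frobenius norm above $2k^2+16k\ln N$ with probability at most $N^{-4k}$. There are at most $N^{2k}$ such submatrices. So w.h.p. none exceeds this bound, for any $k\le G$.

Consequently, on any $k\le G$ columns, fewer than $k/64$ rows have squared norm above $64(2k+16\ln N)$. Call these rows *heavy*.

Let $\delta=1/(16G)$, and call a coordinate *active* if $|x_i|<1-\delta$. While there are $k\ge64$ active coordinates, apply the Lovett–Meka theorem to them with these thresholds:

- $c_j=0$ for the all-ones vector and the heavy rows;
- $c_j=4\sqrt{\ln(32G/k)}$ for the other rows.

Its condition holds because $1+k/64+k/32\le k/16$. Each step preserves $\sum_ix_i=0$ and at least halves $k$. It changes each coordinate of $Zx$ by at most
$$C\sqrt{(k+\ln N)\ln(32G/k)}.$$
These changes sum to $O(\sqrt G+\ln^2G)=O(\sqrt G)$.

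When $k<64$, round the inactive coordinates to their signs. Their sum is an integer $I$ with $|I|\le k+G\delta$. Thus $|I|\le k$, and $I\equiv k\pmod2$ because $N$ is even. We can therefore give the active coordinates signs that sum to $-I$. These last changes cost $O(\max|Z_{gi}|)=O(\sqrt{\ln N})$. ∎

**Proof of Theorem 3.** For a unit vector $y$, the support function of $ZH$ is at least
$$F(y)=\sum_{j\le N/2}|\langle y,Z_{2j-1}-Z_{2j}\rangle|,\qquad\text{and}\qquad \mathbb EF(y)=N/\sqrt\pi.$$
Symmetrization and the contraction inequality give
$$\mathbb E\sup_{\|y\|=1}|F(y)-\mathbb EF(y)|\le4\sqrt{NG}=o(N).$$
So w.h.p. $ZH$ contains the ball of radius $N/2$, and Step 1 returns $t\ge N/2$.

The point $x^0$ maximizes $\langle Z^\top y,x\rangle$ over $H$. The multiplier of the constraint $\sum_i x_i=0$ is the number $\theta$ required in Step 2.

Almost surely, every $G+1$ columns of $Z$ are affinely independent. The columns indexed by $S$ lie on one affine hyperplane. Hence $|S|\le G$, these columns are affinely independent, and Lemma 4 applies.

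By affine independence, some affine function takes the value $x_i$ at $Z_i$ for all $i\in S$. Add a small positive multiple of it to $\langle y,\cdot\rangle-\theta$. The result has sign $x_i$ at every $Z_i$, so Step 4 succeeds.

The coefficients $\Gamma_i$ are positive and ordered like $\langle w,Z_i\rangle$. Thus $(x+\mathbf 1)/2$ is the unique maximizer.

We have $Zx=tv+\zeta$ with $\|\zeta\|_\infty\le C\sqrt G$ and $t\Delta\ge NG^{-3/2}$. By (F2) the error is at most $CG/N$. It is zero once $t\Delta>2\|\zeta\|_\infty$, which holds for $N\ge CG^2$.

Every event that we used is invariant under permutations of the rows. The conclusion therefore holds for all orders at once. ∎

### A.5 The best action

Let $U,V$ be standard Gaussian vectors with coordinatewise correlation $\rho\in(0,1)$. Let $A$ be a Borel set with $\gamma(A)=a>0$, and put $f(V)=\mathbb P(U\in A\mid V)$. We use three published inequalities.

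- **(H1)** Hypercontractivity [Nelson, 1973]: $\mathbb Ef^2\le a^{2/(1+\rho^2)}$.
- **(H2)** Reverse hypercontractivity [Borell, 1982]: $\mathbb E\ln f\ge(\ln a)/(1-\rho^2)$.
- **(H3)** Noise isoperimetry [Borell, 1985]: among sets of measure $a$, a half-space minimizes $\mathbb P(U\in A,\ V\notin A)$.

**Lemma 5.** *Let $\gamma(A)=e^{-\ell_0}$, and let $z_1,\dots,z_n\sim\gamma$ be independent. With probability at least $1-C((1+\ell_0)/n)^{1/3}$, there are signs $s_j$ with $n^{-1/2}\sum_js_jz_j\in A$.*

*Proof.* Put $\theta=((1+\ell_0)/n)^{1/3}$. We may assume that $\theta\le1$ and that $n$ is large. Define $A_0=\sqrt nA$ and
$$A_{k+1}=(A_k-z_{k+1})\cup(A_k+z_{k+1}),$$
$$a_k=\mathbb P(z_{k+1}+\dots+z_n\in A_k\mid z_1,\dots,z_k),\qquad \ell_k=\ln(1/a_k).$$
Given $z_1,\dots,z_k$, suitable signs exist with probability at least $a_k$. We show that $\ell_k$ is likely to fall below $\theta$.

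*One step.* Fix $k<\lfloor n/2\rfloor$ and condition on $z_1,\dots,z_k$. Write $a=a_k$ and $\ell=\ell_k$. Suppose $\theta\le\ell\le c_0n$, where $c_0$ is a small absolute constant.

Put $m=n-k-1\ge n/2$, $z=z_{k+1}$ and $y=z_{k+2}+\dots+z_n$. Let $f(z)=\mathbb P(y+z\in A_k\mid z)$. Then $\mathbb Ef=a$ and
$$f(z)\le a_{k+1}\le \Sigma:=f(z)+f(-z).$$
By (H1) and (H2) with $\rho^2=1/(m+1)$,
$$\operatorname{Var}f\le4a^2\ell/m,\qquad \mathbb E\ln(1/f)\le\ell+\ell/m.$$

Let $D=a_{k+1}-f(z)\ge0$. On the event $a_{k+1}>4a$ we have $\Sigma>4a$, and hence $D\le \Sigma\le(\Sigma-2a)^2/a$. So this event contributes at most $16a\ell/m$ to $\mathbb ED$. Since $\ln(a_{k+1}/f)\ge D/a_{k+1}$, we obtain
$$\mathbb E\ell_{k+1}\le\ell+\frac{5\ell}m-\frac{\mathbb ED}{4a}.\tag{3}$$

Next, $\mathbb ED=\mathbb P(y-z\in A_k,\ y+z\notin A_k)$. Define $t$ by $\bar\Phi(t)=a$. The range of $\ell$ gives
$$t^2\le2\ln\frac1{\min(a,1-a)}\le m.$$
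Apply (H3) with correlation $(m-1)/(m+1)$. For independent standard normals $\eta,\eta'$, it gives
$$\mathbb ED\ge\mathbb P\big(\eta'\ge1,\ |\sqrt m\,\eta-t\sqrt{m+1}|<1\big)\ge c\,\phi(t)/\sqrt m.$$

Moreover $\phi(t)\ge ca\min(\ell,\sqrt\ell)$. For $t\ge0$ this is the Mills ratio bound. For $t<0$ it follows from $\phi(t)\ge c(1-a)\ge ca\ell$.

For small $c_0$ and large $n$, the last term of (3) thus absorbs $5\ell/m$, and
$$\mathbb E\ell_{k+1}\le\ell-c\min(\ell,\sqrt\ell)/\sqrt n.$$
By concavity of the square root,
$$\mathbb E\sqrt{\ell_{k+1}}\le\sqrt{\ell_k}-c\sqrt{\theta/n}.$$

*Stopping.* Let $k^*$ be the first $k$ with $\ell_k\notin[\theta,c_0n]$, capped at $\lfloor n/2\rfloor$. Optional stopping gives
$$\mathbb E\sqrt{\ell_{k^*}}+c\sqrt{\theta/n}\ \mathbb Ek^*\le\sqrt{\ell_0}.$$
By Markov's inequality, the events $\ell_{k^*}>c_0n$ and $k^*=\lfloor n/2\rfloor$ each have probability at most $C\theta$. Outside them $\ell_{k^*}<\theta$, and the conditional failure probability is at most $1-a_{k^*}\le\theta$. ∎

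**Proof of Lemma 2.** Write $p=\gamma(K)$. Let $N'$ be the largest multiple of $2J$ not exceeding $(1-\varepsilon/4)N$. Reserve the other $k=N-N'$ locations, and let $Z'$ consist of the first $N'$ columns.

Let $X$ be the set of vectors in $\mathbb R^{N'}$ that use each value $2\psi_j-1$ equally often. They all have sum zero and the same squared norm $R\le N'$. Also $|X|\ge J^{N'}/(N+1)^J$, so for large $N$,
$$|X|p\ge J^{\varepsilon N/2}.$$

For $y\sim\gamma$ independent of $Z'$, define
$$W(y)=\#\{x\in X:Z'x+\sqrt k\,y\in K\},\qquad A=\{y:W(y)>0\}.$$
Put $m_1=\mathbb E_yW$ and $m_2=\mathbb E_yW^2$. By Cauchy–Schwarz, $\gamma(A)\ge m_1^2/m_2$.

*First moment.* The inequality $\|y-u\|^2\le2\|y\|^2+2\|u\|^2$ and the scale invariance of $K$ give
$$\mathbb P(y+u\in K)\ge2^{-G/2}e^{-\|u\|^2}p$$
for every fixed $u$. Take $u=Z'x/\sqrt k$, for which $\mathbb E\|u\|^2=GR/k\le4G/\varepsilon$. Jensen's inequality over $x\in X$ yields
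$$\mathbb E\ln m_1\ge\ln(|X|p)-CG.$$

*Second moment.* Choose $\eta>0$ so small that a Hamming ball of radius $\eta N$ contains at most $J^{\varepsilon N/2}$ points of $X$. Pairs within this distance contribute at most $|X|J^{\varepsilon N/2}p\le(|X|p)^2$ to $\mathbb Em_2$.

For any other pair $x,x'$, the two Gaussian vectors in the definition of $W$ have a coordinatewise correlation $\rho$ with
$$1-\rho=\frac{\|x-x'\|^2}{2(R+k)}\ge\frac{2\eta}{J^2},\qquad 1+\rho\ge\frac{2k}{R+k}\ge\frac\varepsilon2.$$
After normalization, their joint density at $(u,u')$ is at most
$$(2\pi)^{-G}(1-\rho^2)^{-G/2}\exp\Big(-\frac{\|u\|^2+\|u'\|^2}{2(1+|\rho|)}\Big).$$
Integrate over $K\times K$ and rescale. Both vectors lie in $K$ with probability at most
$$\Big(\frac{1+|\rho|}{1-|\rho|}\Big)^{G/2}p^2\le C^Gp^2.$$
Hence $\mathbb E\ln m_2\le2\ln(|X|p)+CG$. Together, the two moment bounds give $\mathbb E\ln(1/\gamma(A))\le CG$.

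*Reserved locations.* Group them into $n=k/2$ pairs, and give pair $j$ the values $(s_j,-s_j)$ with $s_j=\pm1$. Their contribution to $Zx$ is $\sqrt k\,n^{-1/2}\sum_js_jz_j$, where the $z_j\sim\gamma$ are independent of each other and of $Z'$.

Apply Lemma 5 given $Z'$, and average using concavity of the cube root. Except with probability $C(G/N)^{1/3}$, some signs put $n^{-1/2}\sum_js_jz_j$ in $A$. Some $x\in X$ then completes the required action. ∎

**Proof of Theorem 4.** Put $q=\lceil GJ^{-(1-\varepsilon)N/G}\rceil\le G$. Let $K$ be the cone of vectors $Y$ in which every index $h$ has at most $q-1$ indices $g<h$ with $Y_g\le Y_h$.

Under $\gamma$ these counts are independent, and the count for $h$ is uniform on $\{0,\dots,h-1\}$. Therefore
$$\gamma(K)=\prod_h\min(1,q/h)\ge(q/G)^G\ge J^{-(1-\varepsilon)N}.$$
Every $Y\in K$ has $\mathrm{err}(Y)\le2(q-1)/G$, so Lemma 2 proves the first claim.

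For the second claim, replace $\varepsilon$ by $\varepsilon/(1+\varepsilon)$. Then $q=1$. ∎

### A.6 Hardness

In the short integer solution problem (SIS), one receives a uniform matrix in $\mathbb Z_q^{n\times m}$. One must find a nonzero integer vector of norm at most $\Lambda$ in its kernel modulo $q$.

We use the following theorem [Micciancio and Regev, 2007; in this form, Gentry et al., 2008]:

> Let $m$ and $\Lambda$ be polynomially bounded, and let $q\ge\Lambda\cdot\omega(\sqrt{n\log n})$ be prime. A polynomial-time SIS algorithm with non-negligible success probability yields a polynomial-time worst-case algorithm for SIVP with approximation factor $\Lambda\cdot\tilde O(\sqrt n)$.

**Proof of Theorem 5.** Given $n$, take $G=2n^{\lceil8/\varepsilon\rceil}$ and $N=N(G)$. Take a prime $q\in[n^3N,2n^3N]$, and put $m=N+n$ and $\Lambda=q/n^2$. It suffices to solve SIS with these parameters, with probability bounded away from zero.

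*Gaussian lifting.* Write the instance as $[A_1\mid A_2]$, with $A_2$ square. W.h.p. $A_2$ is invertible, and then $A=A_2^{-1}A_1$ is uniform. Identify its entries with $0,\dots,q-1$. Draw $U$ uniformly from $[0,1)^{n\times N}$. Sample each entry of a matrix $W$ from the standard Gaussian, conditioned on
$$nW\equiv(A+U)/q\pmod1.$$

The right side is uniform modulo 1. By its Fourier series, a Gaussian of standard deviation $n$ is within total variation distance $e^{-n^2}$ of uniform modulo 1. So $W$ is within distance $o(1)$ of a standard Gaussian matrix, and we may analyze it as one. These one-dimensional samples can be generated to polynomially many bits in polynomial time, with negligible error.

*Hiding.* Choose distinct indices $j_1,\dots,j_n\le G/2$ uniformly at random. Generate $Z$ so that, for each $l$, row $2j_l-1$ minus row $2j_l$ equals $\sqrt2$ times row $l$ of $W$. Sample the sums of these pairs of rows, and all other rows, as fresh Gaussians of the appropriate variance. Then $Z$ is standard Gaussian and independent of the chosen indices.

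Run the assumed algorithm on the resulting park. With probability bounded away from zero, it returns $x$ such that $Y=Zx$ is strictly decreasing. W.h.p. $\|Z\|_{\rm op}\le3\sqrt N$, so $\|Y\|\le3N$.

Put $\kappa=G^{-\varepsilon/2}\le n^{-4}$, and call $j$ *wide* if $Y_{2j-1}-Y_{2j}>\kappa$. If $k\ge1$ indices are wide, then $k+1$ coordinates of $Y$ are pairwise $\kappa$ apart. By (F1),
$$k\le5(N/\kappa)^{2/3}\le5G^{1-\varepsilon/3}.$$
The hidden indices are independent of $(Z,x)$. The probability that one of them is wide is at most $10nG^{-\varepsilon/3}=o(1)$. Thus $\|Wx\|_\infty\le n^{-4}$ with probability bounded away from zero.

*Extraction.* The vector $z=(J-1)x$ is integral and nonzero, with $\|z\|_\infty<J$. The matrix $qnW-U$ is integral and congruent to $A$ modulo $q$. Hence $z'=(qnW-U)z$ is an integer vector with
$$z'\equiv Az\pmod q,\qquad \|z'\|_\infty\le Jqn^{-3}+JN\le2Jqn^{-3}.$$
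It follows that $A_1z-A_2z'\equiv0\pmod q$. For large $n$,
$$\|(z,-z')\|\le J\sqrt N+2Jqn^{-5/2}\le\Lambda.$$
This solves the SIS instance. Since $\Lambda=n^{O(1/\varepsilon)}$, the theorem follows. ∎
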